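\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Multi-agent Off-policy Actor-Critic Learning with a Fixed Number of Observations per State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work examines how much information about a hidden global state a network needs in order to reproduce the multi-agent off-policy actor-critic (MAOPAC) algorithm. The guarantee of Zhaikhan and Sayed holds at one prescribed time $n$ and requires state estimation errors that are exponentially small in $n$. We replace accurate estimates by unbiased ones. The resulting model-free algorithm uses a fixed number $m$ of observations per state, however fast the state changes. If the mean dynamics of MAOPAC converge to a stable equilibrium and the learning rates are small, then with high probability the actor error is $\varepsilon$-bounded at all times and tends to zero. This holds whenever the laws of $m$ observations under the different states are linearly independent, and otherwise no algorithm has such a guarantee. For Gaussian sensors, $m=1$. Arbitrary admissible learning rates are handled by a finite warm-up. Without any convergence hypothesis, $O(\log n)$ observations at step $n$ give zero error at all times with high probability. We also remove the earlier restriction on the discount factor.
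\end{abstract}

\section{Introduction}
Agents that learn a task together seldom see the whole environment. Each of them receives noisy measurements, and often only the network as a whole can tell two states apart. Decentralized actor-critic methods such as MAOPAC \cite{Suttle}, on the other hand, are designed for a global state that is known to every agent.

Zhaikhan and Sayed \cite{ZS} connect the two situations by running social learning before each actor-critic update and substituting the resulting beliefs for the state. Their Theorem~1 states that the actor parameter at time $n$ is within $\varepsilon$ of its fully observed counterpart if all earlier belief errors and importance ratio errors lie below certain thresholds. The belief threshold is $O(\varepsilon n^{-3}\Omega^{-n})$ for a constant $\Omega>1$. Beliefs concentrate at a finite exponential rate, so this calls for order $n$ observations of each of the $n$ states. The theorem also assumes that the joint behavioral probability exceeds the discount factor $\gamma$. If $K$ agents are to explore every joint action, this forces $\gamma<2^{-K}$. Removing the inner loop is posed as future work in \cite{ZS}, and was carried out for slowly changing states in \cite{ZKS}.

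In this work, we keep the benchmark and the error measure of \cite{ZS}, and we change the way the observations enter the update. For fixed parameters, the MAOPAC update can be written as an affine function of the indicator vector of each state separately. Its mean is therefore unchanged when the indicators are replaced by conditionally independent \emph{unbiased} estimates, even very inaccurate ones. One social learning step followed by a fixed linear correction produces such estimates. Our contributions are the following.
\begin{enumerate}
\item When MAOPAC converges to a stable equilibrium, a number of observations per state that depends on neither $n$ nor $\varepsilon$ keeps the actor error below $\varepsilon$ forever and drives it to zero (Theorem~\ref{thm:main}). Over a bounded learning time, no convergence hypothesis is needed (Theorem~\ref{thm:finite}).
\item We determine the smallest such number exactly (Theorem~\ref{thm:lower}).
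\item Every $\gamma<1$ is covered, although the traces of MAOPAC may then have unbounded variance.
\item Partial observability does not change even the leading constant in the convergence rate of the policy (Corollary~\ref{cor:rate}).
\end{enumerate}

The paper proceeds as follows. Section~\ref{sec:art} reviews earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} describes the algorithm, whose guarantees are stated in Section~\ref{sec:theory}. Section~\ref{sec:disc} contains examples and comparisons, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{State of the art}
\label{sec:art}
\subsection{Solutions based on social learning}
Social learning identifies a fixed state at an exponential rate \cite{Nedic}. Belief sharing was applied to policy evaluation in \cite{Kayaalp} and to MAOPAC in \cite{ZS}. The closest later work is that of Zhaikhan, Khammassi, and Sayed \cite{ZKS}, who perform one adaptive social learning step per update. Their analysis assumes rare state changes and summable learning rates, and it omits the emphatic weights and eligibility traces. We need none of these restrictions. The hard assignment of beliefs in our optional warm-up is taken from \cite{ZKS}.

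\subsection{Inversion of the observation model}
Removing bias by inverting a known noise model is an established idea. It has been applied to noisy labels \cite{Natarajan} and noisy rewards \cite{Wang}. Kontorovich, Nadler, and Weiss \cite{KNW} use the matrix of expected posteriors to estimate a hidden Markov chain, and our correction matrix is an entrywise product of matrices of that type. Russo, Metelli, and Restelli \cite{Russo} invert a full-rank observation matrix to estimate the transitions of a POMDP, while \cite{Yoon} combines hidden Markov model estimation with Q-learning. These three methods are centralized and estimate a transition model. To our knowledge, the inversion has not been used to track the iterates of a fully observed actor-critic method.

\subsection{Analysis of emphatic and policy gradient methods}
Emphatic weights were introduced in \cite{Sutton}, and convergence for a fixed target policy was proved in \cite{Yu}. The analysis of MAOPAC in \cite{Suttle} uses two time scales and a projected actor. The work \cite{COFPAC} handles a changing policy by replacing the trace with a learned weight. Truncated traces appear as a proof device in \cite{Yu} and as an algorithm in \cite{ZW}, and we borrow them to control products of signed weights. We also use the ODE method, the Poisson equation, and the notion of lock-in \cite{BMP,Borkar}. For softmax policy gradient, the $1/t$ rate is known from \cite{Mei}, and conservation of the sum of the logits is a standard tool; see, e.g., \cite{Lattimore}. In our setting the actor parameters diverge, so convergence of two policies to the same limit does not bound the difference of their parameters. Lemma~\ref{lem:lock} provides this bound.

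\section{Model Setting}
\label{sec:model}
We consider a Dec-POMDP with $K$ agents, a finite state set $\mathcal S$ of size $S\ge2$, and finite action sets $\mathcal A_k$ with $|\mathcal A_k|\ge2$. Joint actions are denoted by $a$ and individual actions by $a_k$ or $\alpha$. The transition model $\mathcal P(s'|s,a)$ and the reward functions $r_k(s,a)$ are unknown. At time $n$, agent $k$ receives $r_{k,n}\triangleq r_k(s_n,a_n)$ and observations with a known likelihood $L_k(\xi|s_n)$. We write $\one_s$ for a standard basis vector and $\|\cdot\|$ for the Euclidean norm. The target policies are Boltzmann policies:
\begin{equation}
\pi_k(\alpha|s)=\frac{\exp\theta_k(s,\alpha)}{\sum_{\alpha'}\exp\theta_k(s,\alpha')},\qquad \pi(a|s)=\prod_{k=1}^K\pi_k(a_k|s).
\end{equation}
Let $P_\pi$ be the state transition matrix under $\pi$, and let $r_\pi(s)\triangleq\sum_a\pi(a|s)\frac1K\sum_kr_k(s,a)$. The value function is $V^\pi\triangleq(I-\gamma P_\pi)^{-1}r_\pi$, where $\gamma\in(0,1)$.

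Agent $k$ draws $a_{k,n}$ from a behavioral policy $b_k(\cdot|o_{k,n})$. The side signal $o_n=(o_{k,n})_k$ is drawn from a fixed law that depends only on $s_n$. It may be empty, as in uniform exploration, or it may consist of beliefs formed from separate measurements. We set $b_n\triangleq\prod_kb_k(a_{k,n}|o_{k,n})$. The states form a Markov chain, whose transition matrix we denote by $P_b$.

\begin{assumption}[\textbf{Combination matrix}]\label{as:net}
The matrix $[c_{\ell k}]$ is doubly stochastic and supported on the communication graph. Its positive entries form a strongly connected graph with at least one self-loop. \QEDA
\end{assumption}
\begin{assumption}[\textbf{Likelihood functions}]\label{as:lik}
The likelihoods are positive. Given the trajectory $(s_n,o_n,a_n)_{n\ge0}$, all observations are independent, and those of agent $k$ at time $n$ have law $L_k(\cdot|s_n)$. For $s\ne s'$, the laws $L_k(\cdot|s)$ and $L_k(\cdot|s')$ differ for at least one $k$. \QEDA
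\end{assumption}
\begin{assumption}[\textbf{Behavioral policies}]\label{as:beh}
We have $\prod_kb_k(a_k|o_k)\ge b_\epsilon>0$ for all $a$ and $o$. The matrix $P_b$ is irreducible, with stationary distribution $\varpi$. \QEDA
\end{assumption}

\section{Debiased Multi-agent Off-Policy Actor-Critic}
\label{sec:alg}
\subsection{Multi-agent off-policy actor-critic learning}
Let $\mu_n\in\mathbb R^S$ be an estimate of $\one_{s_n}$ that is shared by the agents. Its entries may be negative. Fix $\lambda,\zeta\in(0,1)$ and a trace depth $J_n$, and put $\lambda_0\triangleq1$ and $\lambda_j\triangleq1-\lambda$ for $j\ge1$. For each candidate state $s$, define
\begin{align}
\rho_n(s)&\triangleq\frac{\pi_n(a_n|s)}{b_n},\qquad
\bar\rho_n\triangleq\sum_s\mu_n(s)\rho_n(s),\qquad
U_{n,j}\triangleq\gamma^j\prod_{i=n-j}^{n-1}\bar\rho_i,\label{eq:rho}\\
M_n&\triangleq\sum_{j=0}^{J_n}\lambda_jU_{n,j},\qquad
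M_n^\theta\triangleq1+\zeta\sum_{j=1}^{J_n}U_{n,j},\\
e_n(s)&\triangleq M_n\one_s+\sum_{l\ge1,\ j\ge0,\ l+j\le J_n}(\gamma\lambda)^l\lambda_jU_{n-l,j}\,\mu_{n-l},\\
\delta_{k,n}(s)&\triangleq r_{k,n}+\gamma\omega_{k,n}^T\mu_{n+1}-\omega_{k,n}(s).
\end{align}
Terms that involve a negative time are omitted. The critic and actor updates are
\begin{align}
H_{k,n}&\triangleq\sum_s\mu_n(s)\rho_n(s)\delta_{k,n}(s)e_n(s),\qquad
\omega_{k,n+1}=\sum_\ell c_{\ell k}\big(\omega_{\ell,n}+\beta_nH_{\ell,n}\big),\label{eq:critic}\\
\theta_{k,n+1}(s,\cdot)&=\theta_{k,n}(s,\cdot)+\beta_nM_n^\theta\mu_n(s)\rho_n(s)\delta_{k,n}(s)\big(\one_{a_{k,n}}-\pi_{k,n}(\cdot|s)\big).\label{eq:actor}
\end{align}
Suppose that $\mu_n=\one_{s_n}$ and $J_n=\infty$. Then $F_n\triangleq\sum_jU_{n,j}$ satisfies $F_n=1+\gamma\bar\rho_{n-1}F_{n-1}$. Moreover, $M_n=\lambda+(1-\lambda)F_n$, $M_n^\theta=1+\zeta\gamma\bar\rho_{n-1}F_{n-1}$, and $e_n(s_n)=\gamma\lambda e_{n-1}(s_{n-1})+M_n\mu_n$. This is the fully observed MAOPAC recursion as stated in \cite{ZS}, which we call the \emph{benchmark}. Under partial observability, \cite{ZS} evaluates the update at the belief vector. We instead evaluate it at each state and weight the results by $\mu_n$.

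\subsection{State estimation}
Given $m_n$ observations $\xi^n_{k,t}$ per agent, the network performs one adapt step and one unnormalized combine step:
\begin{equation}\label{eq:sl}
\psi_{k,n}(s)\triangleq\frac{\prod_{t=1}^{m_n}L_k(\xi^n_{k,t}|s)}{\sum_{s'}\prod_{t=1}^{m_n}L_k(\xi^n_{k,t}|s')},\qquad y_n(s)\triangleq\prod_{k=1}^K\psi_{k,n}(s).
\end{equation}
Let $\mathcal L_s^m$ be the joint law, in state $s$, of $m$ observations at every agent.
\begin{definition}[\textbf{Revealing number}]
The revealing number $m^\star$ is the least $m$ for which the laws $\{\mathcal L^m_s\}_{s\in\mathcal S}$ are linearly independent. \QEDA
\end{definition}
Fix $m\ge m^\star$. In normal operation $m_n=m$, and the estimate is
\begin{equation}\label{eq:debias}
\mu_n\triangleq G^{-1}y_n,\qquad G(s,s')\triangleq\prod_{k=1}^K\E\big[\psi_{k,n}(s)\,\big|\,s_n=s'\big].
\end{equation}
Agent $k$ computes its factor of $G$ once, from its own likelihood. Lemma~\ref{lem:est} shows that $m^\star\le S-1$, that $G$ is invertible, and that $\E[\mu_n|s_n]=\one_{s_n}$.

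We allow a warm-up of length $N\in\{0,1,\dots,\infty\}$, where $N=0$ means that there is none. If $N\ge1$, we fix $\delta_0\in(0,1)$ and use, for $n\le N$,
\begin{equation}\label{eq:warm}
m_n=\Big\lceil\frac1{\mathcal I}\log\frac{S(n+1)(n+2)}{\delta_0}\Big\rceil,\qquad\mu_n=\one_{\arg\max_sy_n(s)}.
\end{equation}
Here ties are broken by a fixed rule, and $\mathcal I\triangleq\min_{s\ne s'}\big[-\sum_k\log\int\sqrt{L_k(\xi|s)L_k(\xi|s')}\,d\xi\big]>0$.

\subsection{Importance sampling ratio and trace depth}
The quantities $\rho_n(s)$, $y_n(s)$, and $G(s,s')$ are products of positive local factors. The works \cite{Suttle,ZS,ZKS} obtain the importance ratio by consensus on logarithms and treat the outcome as exact. We do the same, with one consensus on $2S$ numbers per iteration. On a fixed graph, exact consensus takes a fixed number of exchanges \cite{SH}.

\begin{assumption}[\textbf{Learning rate}]\label{as:step}
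The rates $\beta_n>0$ are deterministic and nonincreasing, and $\sum_n\beta_n=\infty$. For some $p\in(1,2]$,
\begin{equation}
\gamma^p<b_\epsilon^{\,p-1},\qquad\sum_n\beta_n^p<\infty.
\end{equation}
\QEDA
\end{assumption}
For $p=2$, the first inequality is weaker than the condition $\gamma<b_\epsilon$ of \cite{ZS}. For any $\gamma<1$ and $b_\epsilon>0$, the assumption holds with $p$ close to $1$ and $\beta_n=\beta/(n+\bar n)$, where $\beta,\bar n>0$. We write
\begin{equation}
t_n\triangleq\sum_{i<n}\beta_i,\qquad R_n\triangleq\sum_{i\ge n}\beta_i^p,\qquad\Lambda\triangleq\frac{\|G^{-1}\|_1}{b_\epsilon},
\end{equation}
where $\|G^{-1}\|_1$ is the largest absolute column sum. Products of the signed ratios $\bar\rho_i$ can grow exponentially, so we let the trace depth increase slowly:
\begin{equation}\label{eq:J}
J_n\triangleq\infty\quad(n<N),\qquad J_n\triangleq\max\Big\{0,\Big\lfloor\frac{\log(1/R_n)}{4p\log\Lambda}\Big\rfloor\Big\}\quad(n\ge N).
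\end{equation}

\begin{algorithm}
Choose $m\ge m^\star$, $N$, and deterministic $\theta_{k,0}$, $\omega_{k,0}$\;
Compute $G$ and $\mu_0$ by consensus\;
\For{$n=0,1,2,\dots$}{
Agent $k$ draws $a_{k,n}\sim b_k(\cdot|o_{k,n})$ and collects $r_{k,n}$\;
Agent $k$ collects $m_{n+1}$ observations of $s_{n+1}$\;
The network computes $\rho_n(\cdot)$ and $y_{n+1}(\cdot)$ by consensus\;
Agent $k$ forms $\mu_{n+1}$ from \eqref{eq:warm} if $n+1\le N$, and from \eqref{eq:debias} otherwise\;
Agent $k$ applies \eqref{eq:rho}--\eqref{eq:actor} with the depth \eqref{eq:J}\;
}
\caption{Debiased MAOPAC}\label{alg}
\end{algorithm}

\section{Theoretical guarantees}
\label{sec:theory}
As in \cite{ZS}, we run Algorithm~\ref{alg} and the benchmark from the same initial parameters on the same states, actions, and rewards. Benchmark variables carry a hat. The error of interest is $\Delta\theta_n\triangleq\widehat\theta_n-\theta_n$, where $\theta_n$ stacks the actor parameters of all agents. We also let $\bar\omega_n\triangleq\frac1K\sum_k\omega_{k,n}$.

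To describe the mean dynamics of MAOPAC, let $z=(\pi,\omega)$ and define
\begin{align}
f_\pi^T&\triangleq\varpi^T(I-\gamma P_\pi)^{-1},\qquad
A_\pi\triangleq\operatorname{diag}\big(\lambda\varpi+(1-\lambda)f_\pi\big)(I-\gamma\lambda P_b)^{-1}(I-\gamma P_\pi),\\
Q_k(s,\alpha;z)&\triangleq\sum_{a:\,a_k=\alpha}\ \prod_{\ell\ne k}\pi_\ell(a_\ell|s)\Big[r_k(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)\omega(s')\Big],\\
\bar g_k(s,\alpha;z)&\triangleq\big[(1-\zeta)\varpi(s)+\zeta f_\pi(s)\big]\big[Q_k(s,\alpha;z)-\omega(s)\big],\qquad
\bar H(z)\triangleq-A_\pi(\omega-V^\pi).
\end{align}
The mean dynamics are
\begin{equation}\label{eq:ode}
\dot\theta_k(s,\alpha)=\pi_k(\alpha|s)\Big[\bar g_k(s,\alpha;z)-\sum_{\alpha'}\pi_k(\alpha'|s)\bar g_k(s,\alpha';z)\Big],\qquad\dot\omega=\bar H(z).
\end{equation}

\begin{definition}[\textbf{Stable equilibrium}]\label{def:eq}
Let $\pi^\star$ be a deterministic policy with actions $\alpha_k^\star(s)$. The point $z^\star=(\pi^\star,V^{\pi^\star})$ is a stable equilibrium if all eigenvalues of $A_{\pi^\star}$ have positive real parts and
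\begin{equation}
D_k(s,\alpha)\triangleq\bar g_k(s,\alpha_k^\star(s);z^\star)-\bar g_k(s,\alpha;z^\star)>0\quad\text{for all }k,\ s,\ \alpha\ne\alpha_k^\star(s).
\end{equation}
\QEDA
\end{definition}

Section~\ref{sec:disc} gives sufficient conditions. Let $\mathcal C$ be the event that, for some stable equilibrium $z^\star$, we have $(\widehat\pi_n,\widehat\omega_{k,n})\to z^\star$ for all $k$. Let
\begin{equation}
\mathcal T_\varepsilon\triangleq\Big\{\sup_{n\ge0}\|\Delta\theta_n\|\le\varepsilon\ \text{ and }\ \lim_{n\to\infty}\Delta\theta_n=0\Big\}.
\end{equation}
Finally, fix $q$ with $\gamma b_\epsilon^{(1-p)/p}<q<1$, and set $\kappa\triangleq\frac1{4p}\min\{1,\log(1/q)/\log\Lambda\}$.

\begin{theorem}[\textbf{$\boldsymbol\varepsilon$-optimality at all times}]\label{thm:main}
Let Assumptions \ref{as:net}--\ref{as:step} hold, and let $m\ge m^\star$ and $\varepsilon\in(0,1]$.
\begin{enumerate}
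\item[(a)] Let $N=0$, so that each agent uses exactly $m$ observations per state. Suppose that along the solution of \eqref{eq:ode} from $(\theta_0,\bar\omega_0)$, the pair $(\pi,\omega)$ converges to a stable equilibrium. Then
\begin{equation}\label{eq:main}
\Prob(\mathcal C\cap\mathcal T_\varepsilon)\ge1-C\varepsilon^{-C}R_0^\kappa,
\end{equation}
where, for given $p$, the constant $C$ depends on neither $\varepsilon$ nor the learning rates.
\item[(b)] For any initial parameters and learning rates, there is $N_0$ such that $\Prob(\mathcal C\setminus\mathcal T_\varepsilon)\le2\delta_0$ for every finite $N\ge N_0$.
\item[(c)] If $N=\infty$, then $m_n=O(\log((n+2)/\delta_0))$ and $\Prob(\Delta\theta_n=0\text{ for all }n)\ge1-\delta_0$. \QEDA
\end{enumerate}
\end{theorem}

Part (a) is the main result. For $\beta_n=\beta/(n+\bar n)$ we have $R_0=O(\bar n^{1-p})$. An offset $\bar n$ that is polynomial in $1/\varepsilon$ and $1/\delta_0$ therefore makes the failure probability at most $\delta_0$. The state estimates never become more accurate, and yet the actor error vanishes. Part (b) trades small learning rates for finitely many additional observations. Part (c) is an elementary consequence of hard assignment and holds for any policy class. We include it because it needs no convergence hypothesis, and it already lowers the total number of observations up to time $n$ from order $n^2$ to $O(n\log n)$.

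With $m$ observations per state, the convergence hypothesis can also be dropped if the learning time $t_n$ is bounded.

\begin{theorem}[\textbf{Bounded learning time}]\label{thm:finite}
Let Assumptions \ref{as:net}--\ref{as:step} hold, with $m\ge m^\star$ and $N=0$. For any initial parameters and any $\tau>0$, there is $C_\tau$, independent of the learning rates, such that for all $\varepsilon\in(0,1]$,
\begin{equation}
\Prob\Big(\max_{n:\,t_n\le\tau}\|\Delta\theta_n\|>\varepsilon\Big)\le\frac{C_\tau R_0^\kappa}{\varepsilon}.
\end{equation}
\QEDA
\end{theorem}

The next result shows that the requirement $m\ge m^\star$ in Theorem~\ref{thm:main}(a) cannot be lowered for any family of likelihoods.

\begin{theorem}[\textbf{Necessity of $\boldsymbol{m^\star}$ observations}]\label{thm:lower}
Let Assumptions \ref{as:net} and \ref{as:lik} hold, and let $m<m^\star$. There are two environments with these likelihoods, two actions per agent, and uniform behavioral policies, with the following properties. Both satisfy Assumption~\ref{as:beh} and the convergence hypothesis of Theorem~\ref{thm:main}(a) for all initial parameters. Fix the initial parameters and $\delta_0>0$, and let Assumption~\ref{as:step} hold with $R_0$ sufficiently small. Then every algorithm, even a centralized one, that computes $\theta_n$ from the actions, the rewards, and $m$ observations per agent and state satisfies
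\begin{equation}
\Prob\Big(\sup_n\|\Delta\theta_n\|=\infty\Big)\ge\frac12-\delta_0
\end{equation}
in at least one of the two environments. \QEDA
\end{theorem}

The proof of Theorem~\ref{thm:main} also identifies the convergence rate of the policies.

\begin{cor}[\textbf{Exact rate}]\label{cor:rate}
Almost surely on $\mathcal C\cap\mathcal T_\varepsilon$, for all $k$, $s$, and $\alpha\ne\alpha_k^\star(s)$,
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}t_n\,\pi_{k,n}(\alpha|s)=\lim_{n\to\infty}t_n\,\widehat\pi_{k,n}(\alpha|s)=\frac1{|\mathcal A_k|\,D_k(s,\alpha)},
\end{equation}
where $\alpha_k^\star$ and $D_k$ refer to the limit of the benchmark. \QEDA
\end{cor}

\section{Examples and Discussions}
\label{sec:disc}
Consider radars that locate a target on a grid, as in the experiments of \cite{ZS}. Suppose that each radar measures its distance to the target in Gaussian noise of fixed variance, and that distinct cells have distinct distance vectors. Up to constants and a common factor, the joint densities are distinct exponential functions, which are linearly independent. Hence $m^\star=1$ at every noise level, and no inner estimation loop is needed.

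At the other extreme, suppose that only one agent is informative and that its observations are binary. The laws $\mathcal L^m_s$ then lie in a space of dimension $m+1$, so $m^\star=S-1$. For $S=2$, let the observation equal the state with probability $1-f>1/2$. Then $\mu_n$ puts weight $(1-f)/(1-2f)$ on the observed state and $-f/(1-2f)$ on the other. In particular, it stays a fixed distance away from $\one_{s_n}$.

We next discuss Definition~\ref{def:eq}. If the agents share one reward and each state has a unique optimal joint action, then the optimal policy has positive gaps $D_k$ by the Bellman equation. For the eigenvalue condition, note that
\begin{equation}\label{eq:gersh}
(I-\gamma\lambda P_b)^{-1}(I-\gamma P_\pi)=I-\gamma(I-\gamma\lambda P_b)^{-1}(P_\pi-\lambda P_b).
\end{equation}
If the last term has $\infty$-norm below one, then $A_\pi$ is strictly diagonally dominant with positive diagonal, and the condition follows from Gershgorin's theorem. This norm is at most $\gamma(1+\lambda)/(1-\gamma\lambda)$, so $\lambda<(1-\gamma)/(2\gamma)$ suffices; the same threshold appears in \cite{Harutyunyan}. If $P_\pi=P_b$, the norm is $\gamma(1-\lambda)/(1-\gamma\lambda)<1$ for every $\lambda$.

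\subsection{Comparison with earlier guarantees}
Relative to \cite{ZS}, the guarantee holds at all times, the error tends to zero, and the number of observations per state falls from order $n$ to its minimum $m^\star$. No bound on the belief errors or the ratio errors is assumed. Relative to \cite{ZKS}, the state may change at every step, the traces are retained, and the learning rates are not summable.

We use some conditions that are not stated in \cite{ZS}. Independence and identifiability are assumed as in \cite{ZKS}, and irreducibility as in \cite{Suttle}. Our learning rates are monotone, and the actions do not depend on the observations used in \eqref{eq:sl}. The constants $C$ and $N_0$ depend on the unknown model, so the agents cannot compute them. As in \cite{ZS}, $\varepsilon$-optimality means closeness to the benchmark parameters. It does not assert global optimality, and executing the learned policy still requires a state estimate.

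\section{Conclusion}
\label{sec:concl}
A network can reproduce fully observed MAOPAC from state estimates that are unbiased but never accurate. When the mean dynamics converge to a stable equilibrium, the number of observations needed per state is exactly the revealing number. Two questions remain open: the best dependence on $\varepsilon$ and $R_0$ in \eqref{eq:main}, and whether logarithmic growth is necessary when the benchmark does not converge.

\appendices
\section{Proof of Theorem \ref{thm:main}}
\subsection{Properties of the state estimates}
The bound on $m^\star$ below is a known fact about mixtures \cite{Teicher,VS}. We include its short proof.

\begin{lemma}\label{lem:est}
(i) $m^\star\le S-1$. (ii) If $m\ge m^\star$, then $G$ is invertible, $\Lambda\ge2$, and the estimate \eqref{eq:debias} satisfies $\E[\mu_n|s_n]=\one_{s_n}$. For all $n$, we have $\|\mu_n\|_1\le\|G^{-1}\|_1$ and $|\bar\rho_n|\le\Lambda$. (iii) With probability at least $1-\delta_0$, every estimate \eqref{eq:warm} equals $\one_{s_n}$. \QEDA
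\end{lemma}
\begin{proof}
(i) Fix $s$. For each $s'\ne s$, choose a set $\mathcal B_{s'}$ with $\mathcal L^1_s(\mathcal B_{s'})\ne\mathcal L^1_{s'}(\mathcal B_{s'})$, and use a separate joint observation $\xi_{s'}$. The product $\prod_{s'\ne s}\big(\ind{\xi_{s'}\in\mathcal B_{s'}}-\mathcal L^1_{s'}(\mathcal B_{s'})\big)$ has nonzero mean in state $s$ and zero mean in every other state. Hence the laws $\mathcal L_s^{S-1}$ are linearly independent.

(ii) Linear independence holds for all $m\ge m^\star$, as is seen by taking marginals. Identify laws with their densities, and let $w$ be the product over $k$ of the denominators in \eqref{eq:sl}. Independence across agents gives
\[
G(s,s')=\E[y_n(s)|s_n=s']=\int\frac{\mathcal L^m_s\mathcal L^m_{s'}}{w}.
\]
Thus $x^TGx=\int(\sum_sx(s)\mathcal L^m_s)^2/w>0$ for $x\ne0$, and $\E[y_n|s_n]=G\one_{s_n}$. Since $\|y_n\|_1\le1$, we have $\|G\|_1\le1\le\|G^{-1}\|_1$. The bounds follow, because $\rho_n(s)\le1/b_\epsilon$ and $b_\epsilon\le1/2$.

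(iii) Markov's inequality for the square root of the likelihood ratio gives $\Prob(y_n(s')\ge y_n(s)\,|\,s_n=s)\le e^{-m_n\mathcal I}$ for $s'\ne s$. The error probability at time $n$ is therefore at most $\delta_0/((n+1)(n+2))$. Sum over $n$.
\end{proof}

\subsection{Bounds of intermediate variables}
In Lemmas \ref{lem:terms}--\ref{lem:lock}, $N$ is finite and $R_N\le1$. A \emph{run} is either Algorithm~\ref{alg}, for which we put $\Lambda_n\triangleq\Lambda^{J_n}$, or the benchmark, for which $J_n=\infty$ and $\Lambda_n\triangleq1$. In both cases
\begin{equation}\label{eq:Lam}
\Lambda_n\le R_n^{-\kappa_0}\quad\text{and}\quad q^{J_n}\le q^{-1}R_n^\kappa\qquad(n\ge N),\qquad\kappa_0\triangleq\frac1{4p}.
\end{equation}
Fix $B_0\ge1+\max_\pi\|V^\pi\|$. The constants $C$, and those implicit in $O(\cdot)$, may change from line to line. They depend on the model, $\lambda$, $\zeta$, $m$, $p$, $q$, and $B_0$, but not on $N$, the learning rates, or the actor parameters. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

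Put $Z_n\triangleq(\theta_n,\bar\omega_n)$, $z_n\triangleq(\pi_n,\bar\omega_n)$, $H_n\triangleq\frac1K\sum_kH_{k,n}$, and
\[
g_{k,n}(s,\alpha)\triangleq\ind{a_{k,n}=\alpha}\,M_n^\theta\,\mu_n(s)\,\delta_{k,n}(s)\,b_n^{-1}\prod_{\ell\ne k}\pi_{\ell,n}(a_{\ell,n}|s).
\]
Then $\bar\omega_{n+1}=\bar\omega_n+\beta_nH_n$, and \eqref{eq:actor} becomes
\begin{equation}\label{eq:actor2}
\theta_{k,n+1}(s,\alpha)-\theta_{k,n}(s,\alpha)=\beta_n\pi_{k,n}(\alpha|s)\sum_{\alpha'}\big(\ind{\alpha'=\alpha}-\pi_{k,n}(\alpha'|s)\big)g_{k,n}(s,\alpha').
\end{equation}
In particular, $\sum_\alpha\theta_{k,n}(s,\alpha)$ is constant in $n$ and is the same for both runs.

Let $T_n\triangleq\|g_n\|+\max_k\|H_{k,n}\|$. Both $\|Z_{n+1}-Z_n\|$ and $\|z_{n+1}-z_n\|$ are $O(\beta_nT_n)$. The combination matrix is primitive and doubly stochastic. Hence there are $C_c$ and $q_c\in(0,1)$, depending only on that matrix, such that
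\begin{equation}\label{eq:cons}
\omega_n^\perp\triangleq\max_k\|\omega_{k,n}-\bar\omega_n\|\le C_c\Big(q_c^{n-N}\max_k\|\omega_{k,N}\|+\sum_{i=N}^{n-1}q_c^{n-i}\beta_iT_i\Big).
\end{equation}
Define
\[
B\triangleq B_0+1+C_c\Big(B_0+\frac1{1-q_c}\Big),\qquad\sigma\triangleq\inf\{n\ge N:\max_k\|\omega_{k,n}\|>B\}.
\]
Let $\mathcal F_i$ be generated by $s_i$ and by all states, side signals, actions, and observations at times before $i$. Since $z_i$ uses $\mu_i$, it is $\mathcal F_{i+1}$-measurable. For the benchmark it is even $\mathcal F_i$-measurable.

We collect the quantities to be averaged in
\[
Y_n\triangleq(H_n,g_n,F_n^+),\qquad F_n^+\triangleq\sum_{l,j\ge0,\ l+j\le J_n}(\gamma\lambda)^lU_{n-l,j},\qquad\bar Y(z)\triangleq\Big(\bar H(z),\bar g(z),\frac1{(1-\gamma)(1-\gamma\lambda)}\Big).
\]
Expanding the traces gives $Y_n=\sum_{d=0}^{J_n}Y_{n,d}$, where $Y_{n,d}$ contains the terms $U_{n-l,j}$ with $l+j=d$. For $z=(\pi,\omega)$, let $Y_{n,d}[z]$ be the same expression with every policy replaced by $\pi$ and every critic by $\omega$. For $n-d>N$, let
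\[
V_{n,d}\triangleq\ind{n<\sigma}\Big(\max_{n-d\le i\le n}\|z_i-z_{n-d-1}\|+\omega_n^\perp\Big).
\]

\begin{lemma}\label{lem:terms}
Let $n\ge N$ and $d\le J_n$.
\begin{enumerate}
\item[(i)] If $n-d>N$, then $\E[Y_{n,d}[z]\,|\,\mathcal F_{n-d}]=\varphi_d(s_{n-d};z)$ for each fixed $z$. On $\{\|\omega\|\le B\}$, the function $\varphi_d$ and its Lipschitz constant in $z$ are $O(q^d)$. The averages $\bar Y_d(z)\triangleq\sum_s\varpi(s)\varphi_d(s;z)$ satisfy $\sum_{d\ge0}\bar Y_d=\bar Y$.
\item[(ii)] There are random variables $W_{n,d}\ge q^d$ with $\|W_{n,d}\|_p\le C\Lambda_nq^d$ such that $\|Y_{n,d}\|\le W_{n,d}$ on $\{n<\sigma\}$. If $n-d>N$, then also
\begin{align*}
\|Y_{n,d}[z_{n-d-1}]\|&\le W_{n,d}&&\text{on }\{n-d-1<\sigma\},\\
\|Y_{n,d}-Y_{n,d}[z_{n-d-1}]\|&\le W_{n,d}\min\{1,V_{n,d}\}&&\text{on }\{n<\sigma\}.
\end{align*}
\item[(iii)] On $\{n<\sigma\}$, we have $T_n\le C\Lambda_n$ for Algorithm~\ref{alg} and $T_n\le CF_n^+$ for the benchmark. In both cases $\|T_n\ind{n<\sigma}\|_p\le C\Lambda_n$. \QEDA
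\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each term of $Y_{n,d}[z]$ is affine in each of $\mu_{n-d},\dots,\mu_{n+1}$ separately. Given $\mathcal F_{n-d}$ and the trajectory, these vectors are independent with means $\one_{s_i}$. We may therefore replace each $\mu_i$ by $\one_{s_i}$. A transition that carries the factor $\pi(a_i|s_i)/b_i$ then contributes $P_\pi$, and a transition without it contributes $P_b$. If $s_{n-d}=s'$, the $s$-th entry of the $(l,j)$ term of $H_n$ thus has conditional mean
\[
\lambda_j(\gamma\lambda)^l\gamma^jP_\pi^j(s',s)\big[P_b^l(r_\pi+\gamma P_\pi\omega-\omega)\big](s).
\]
The depth-$d$ term of $g_{k,n}(s,\alpha)$ has conditional mean $\gamma^dP_\pi^d(s',s)[Q_k(s,\alpha;z)-\omega(s)]$, multiplied by $\zeta$ if $d\ge1$. The $(l,j)$ term of $F_n^+$ has conditional mean $(\gamma\lambda)^l\gamma^j$. These formulas define $\varphi_d$ and bound it, together with its Lipschitz constant, by $C(d+1)^2\gamma^d=O(q^d)$. Averaging over $s'\sim\varpi$ and summing the geometric series gives $\bar Y$.

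(ii) There are $O(d+1)$ terms. Each is $\gamma^d$ times a product of at most $d$ ratios $\bar\rho_i$, times a factor that is bounded and Lipschitz in the current policy and critic. Replace the parameters by $z_{n-d-1}$ one factor at a time. Each replacement changes the term by at most $C\gamma^dV_{n,d}$ times the absolute value of a product of at most $d$ ratios. These ratios belong to distinct times $i\ge n-d$, and each is evaluated at $\pi_i$ or at $\pi_{n-d-1}$. Let $W_{n,d}$ be $q^d$ plus $C\gamma^d$ times the sum of the absolute values of all $O((d+1)^2)$ products that occur. The three pointwise bounds follow.

For Algorithm~\ref{alg}, each product is at most $\Lambda^d\le\Lambda_n$. For the benchmark, the ratio at time $i$ is $\mathcal F_{i+1}$-measurable, lies in $[0,1/b_\epsilon]$, and has conditional mean one given $\mathcal F_i$. Its conditional $p$-th moment is therefore at most $b_\epsilon^{1-p}$, and each product has $L^p$ norm at most $b_\epsilon^{(1-p)d/p}$. The choice of $q$ gives the claim.

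(iii) The pointwise bounds follow from the same expansion, since all $U_{n,j}$ are nonnegative for the benchmark. The moment estimate in (ii) gives $\|F_n^+\|_p\le C$ for the benchmark.
\end{proof}

\subsection{Averaging}
\begin{lemma}\label{lem:avg}
For each run there is a random variable $\Xi\ge1$ with $\E\,\Xi\le C$ such that, with $\eta_n\triangleq\Xi R_n^\kappa$, the following holds on $\{\eta_N\le1\}$.
\begin{enumerate}
\item[(i)] $\beta_n(1+T_n)\le\eta_n$ for $N\le n<\sigma$.
\item[(ii)] Let $N\le u<v\le\sigma$ with $t_v-t_u\le2$. Let $\Gamma_u,\dots,\Gamma_{v-1}$ be any real numbers with $|\Gamma_n|\le1$ and $|\Gamma_{n+1}-\Gamma_n|\le\beta_nT_n$. Then
\[
\Big\|\sum_{n=u}^{v-1}\beta_n\Gamma_n\big(Y_n-\bar Y(z_n)\big)\Big\|\le\eta_u.
\]
\end{enumerate}
\QEDA
\end{lemma}
\begin{proof}
Let $\tilde\beta_n\triangleq\beta_n\Lambda_n$ and $\chi_u\triangleq(\sum_{n\ge u}\tilde\beta_n^p)^{1/p}$. By \eqref{eq:Lam},
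\[
\chi_u^p\le\sum_{n\ge u}(R_n-R_{n+1})R_n^{-1/4}\le\int_0^{R_u}x^{-1/4}dx,
\]
so $\chi_u\le CR_u^{3\kappa_0}$. Let $E_n\triangleq\sum_{d=0}^{J_n}(Y_{n,d}-\bar Y_d(z_n))$.

\emph{Step 1: a maximal inequality.} We show that for each deterministic $u\ge N$,
\begin{equation}\label{eq:max}
\E\sup_{u\le v\le\sigma}\Big\|\sum_{n=u}^{v-1}\beta_nE_n\Big\|\le C\chi_u,
\end{equation}
where $v$ is finite and an empty supremum is zero. The terms with $d\ge n-N$ contribute at most $C\sum_{n\ge u}\tilde\beta_nq^{n-N}\le C\chi_u$.

Now fix $d$. The indices $n\ge u$ with $J_n\ge d$ and $n-d>N$ form an interval, because $J_n$ is nondecreasing for $n\ge N$. The sums below run over this interval. With $i=n-d$, write $Y_{n,d}-\bar Y_d(z_n)=E_n^1+E_n^2+E_n^3$, where
\begin{align*}
E_n^1&\triangleq Y_{n,d}-Y_{n,d}[z_{i-1}]+\bar Y_d(z_{i-1})-\bar Y_d(z_n),\\
E_n^2&\triangleq Y_{n,d}[z_{i-1}]-\varphi_d(s_i;z_{i-1}),\qquad
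E_n^3\triangleq\varphi_d(s_i;z_{i-1})-\bar Y_d(z_{i-1}).
\end{align*}
On $\{n<\sigma\}$, Lemma~\ref{lem:terms} gives $\|E_n^1\|\le CW_{n,d}\min\{1,V_{n,d}\}\le CW_{n,d}V_{n,d}^{p-1}$. By \eqref{eq:cons} and Lemma~\ref{lem:terms}(iii),
\[
\|V_{n,d}\|_p\le C\Big(\sum_{h=n-d-1}^{n-1}\tilde\beta_h+q_c^{n-N}+\sum_{h=N}^{n-1}q_c^{n-h}\tilde\beta_h\Big).
\]
Since $\chi_N\le C$, Minkowski's inequality yields $(\sum_n\|V_{n,d}\|_p^p)^{1/p}\le C(d+1)$. Applying H\"older's inequality to the expectation and then to the sum, we obtain
\begin{equation}\label{eq:holder}
\sum_n\beta_n\E\big[W_{n,d}V_{n,d}^{p-1}\big]\le Cq^d\sum_n\tilde\beta_n\|V_{n,d}\|_p^{p-1}\le C(d+1)q^d\chi_u.
\end{equation}

For $E_n^2$ we use the inequality of von Bahr and Esseen \cite{vBE} together with Doob's inequality: for $1<p\le2$, martingale differences $X_h$ in a fixed finite-dimensional space satisfy $\E\sup_v\|\sum_{h\le v}X_h\|^p\le C\sum_h\E\|X_h\|^p$. Multiplying $E_n^2$ by the $\mathcal F_i$-measurable indicator $\ind{i-1<\sigma}$ does not change the sums in \eqref{eq:max}. The product is $\mathcal F_{n+2}$-measurable, has conditional mean zero given $\mathcal F_{n-d}$, and has $L^p$ norm at most $C\Lambda_nq^d$. Each residue class of $n$ modulo $d+2$ therefore gives a martingale. Hence $E_n^2$ contributes at most $C(d+2)q^d\chi_u$.

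Since $P_b$ is irreducible, the Poisson equation $\Psi-P_b\Psi=\varphi_d-\bar Y_d$ has a solution $\Psi(s;z)$ that is a fixed linear function of its right-hand side. Thus $\Psi$ and its Lipschitz constant are $O(q^d)$, and
\begin{align*}
E_n^3={}&\big[\Psi(s_{i+1};z_{i-1})-P_b\Psi(s_i;z_{i-1})\big]+\big[\Psi(s_i;z_{i-1})-\Psi(s_{i+1};z_i)\big]\\
&+\big[\Psi(s_{i+1};z_i)-\Psi(s_{i+1};z_{i-1})\big].
\end{align*}
With the same indicator, the first bracket is a martingale difference and contributes $O(q^d\chi_u)$. The second telescopes. Since $\beta_n$ is nonincreasing, summation by parts bounds its contribution by $Cq^d\beta_u\le Cq^d\chi_u$. The third is at most $Cq^d\min\{1,V_{n,d}\}$ on $\{n<\sigma\}$ and is covered by \eqref{eq:holder}. Summing over $d$ proves \eqref{eq:max}.

\emph{Step 2: all starting times.} Define
\[
\Xi_0\triangleq\sup_{N\le u\le v\le\sigma}R_u^{-2\kappa_0}\Big\|\sum_{n=u}^{v-1}\beta_nE_n\Big\|.
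\]
For $h\ge0$, let $u_h$ be the first $n\ge N$ with $R_n\le2^{-h}$. If $2^{-h-1}<R_u\le2^{-h}$, then a sum starting at $u$ is the difference of two sums starting at $u_h$. By \eqref{eq:max}, $\E\,\Xi_0\le C\sum_h2^{2\kappa_0h}2^{-3\kappa_0h}\le C$.

\emph{Step 3: weighted sums.} Put $\eta_n'\triangleq(1+\Xi_0)R_n^\kappa$ and suppose that $\eta_N'\le1$. For $N\le n<\sigma$, and for $u,v$ as in (ii), we claim that
\begin{equation}\label{eq:var}
\beta_n(1+T_n)\le C\eta_n',\qquad\sum_{n=u}^{v-1}\frac{\beta_nT_n}{\Lambda_n}\le C.
\end{equation}
For Algorithm~\ref{alg}, this follows from $T_n\le C\Lambda_n$ and $\tilde\beta_n\le\chi_n$. For the benchmark, $T_n\le CF_n^+$, and the last component of $E_n$ is $F_n^+$ minus a constant. Both bounds then follow from the definition of $\Xi_0$.

Let $\Sigma_n\triangleq\sum_{h=n}^{v-1}\beta_hE_h$. By \eqref{eq:Lam}, $\|\Sigma_{n+1}\|\le\Xi_0R_n^{2\kappa_0}\le\eta_u'/\Lambda_n$ for $u\le n<v$. Summation by parts and \eqref{eq:var} give
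\[
\Big\|\sum_{n=u}^{v-1}\beta_n\Gamma_nE_n\Big\|=\Big\|\Gamma_u\Sigma_u+\sum_{n=u}^{v-2}(\Gamma_{n+1}-\Gamma_n)\Sigma_{n+1}\Big\|\le C\eta_u'.
\]
Finally, $E_n$ differs from $Y_n-\bar Y(z_n)$ by $\sum_{d>J_n}\bar Y_d(z_n)$, which is $O(R_u^\kappa)$ by \eqref{eq:Lam}. Take $\Xi\triangleq C(1+\Xi_0)$ with $C$ large.
\end{proof}

Call a run \emph{good} if $\eta_N\le1$ and $\max_k\|\omega_{k,N}\|\le B_0$. For a good run, \eqref{eq:cons}, Lemma~\ref{lem:avg}(i), and the choice of $B$ show that
\begin{equation}\label{eq:exit}
N\le n\le\sigma\ \text{ and }\ \|\bar\omega_n\|\le B_0+1\quad\Longrightarrow\quad n<\sigma.
\end{equation}
Write \eqref{eq:ode} as $\dot Z=\mathcal V(Z)$ with $Z=(\theta,\omega)$. The field $\mathcal V$ is a smooth function of $(\pi,\omega)$ and is affine in $\omega$. Its solutions therefore exist for all time, and it is bounded and Lipschitz on $\{\|\omega\|\le B\}$, uniformly in $\theta$.

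\begin{lemma}\label{lem:track}
For each $\tau>0$ there is $C_\tau\ge1$ with the following property. Suppose that a run is good, $N\le u<\sigma$, and $C_\tau\eta_u\le1$. Suppose also that the solution $Z(\cdot)$ of \eqref{eq:ode} with $Z(0)=Z_u$ has $\|\omega(t)\|\le B_0$ on $[0,\tau]$. Then every $n\ge u$ with $t_n-t_u\le\tau$ satisfies $n<\sigma$ and $\|Z_n-Z(t_n-t_u)\|\le C_\tau\eta_u$. \QEDA
\end{lemma}
\begin{proof}
The coefficients of $\beta_ng_{k,n}$ in \eqref{eq:actor2} are bounded Lipschitz functions of $\theta_n$. After division by a constant, they are admissible weights in Lemma~\ref{lem:avg}(ii). For the critic we use $\Gamma_n=1$. Splitting the time range into at most $\tau+1$ windows gives, for $n\le\sigma$ with $t_n-t_u\le\tau$,
\[
Z_n=Z_u+\sum_{i=u}^{n-1}\beta_i\mathcal V(Z_i)+O\big((1+\tau)\eta_u\big).
\]
The points $Z(t_n-t_u)$ satisfy the same relation, because $\sum_{i=u}^{n-1}\beta_i^2\le\tau\eta_u$. The discrete Gr\"onwall inequality gives the stated bound for $n\le\sigma$. This bound implies $\|\bar\omega_n\|\le B_0+1$, so \eqref{eq:exit} excludes $n=\sigma$.
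\end{proof}

\subsection{Behavior near a stable equilibrium}
Fix a stable equilibrium $z^\star=(\pi^\star,\omega^\star)$. Call a run \emph{$\iota$-locked at time $u\ge N$} if it is good, $u<\sigma$, $\eta_N\le\iota$, and $\|z_u-z^\star\|\le\iota$. Given $u$, define windows by $n_0\triangleq u$ and $n_{i+1}\triangleq\min\{n:t_n\ge t_{n_i}+1\}$. Their lengths $h_i\triangleq t_{n_{i+1}}-t_{n_i}$ lie in $[1,2]$. Let $\Delta Z_n\triangleq\widehat Z_n-Z_n$.

\begin{lemma}\label{lem:lock}
There is $\iota_0\in(0,1)$ such that the following holds for $0<\iota\le\iota_0$.
\begin{enumerate}
\item[(i)] A run that is $\iota$-locked at $u$ satisfies $(\pi_n,\omega_{k,n})\to z^\star$ for all $k$, and $\|z_{n_i}-z^\star\|\le C\big(\frac1{i+1}+\eta_N\big)$. Its policies obey the limit in \eqref{eq:rate}.
\item[(ii)] If both runs are $\iota$-locked at $u$, then $\max_{u\le n\le n_i}\|\Delta Z_n\|\le C(i+1)^C\big(\|\Delta Z_u\|+\eta_N+\widehat\eta_N\big)$.
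\item[(iii)] If both runs are $\iota$-locked at $u$ and $\|\Delta\theta_u\|\le\iota$, then $\sup_{n\ge u}\|\Delta\theta_n\|\le C\iota$ and $\Delta\theta_n\to0$. \QEDA
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(\theta)\triangleq\max_{k,s}(1-\pi_k(\alpha_k^\star(s)|s))$, which is comparable to $\|\pi-\pi^\star\|$. By Lyapunov's theorem there is an inner product with $\langle x,A_{\pi^\star}x\rangle_\star\ge c\|x\|_\star^2$ for some $c>0$. Put
\[
\phi_i\triangleq\phi(\theta_{n_i}),\qquad x_i\triangleq\|\bar\omega_{n_i}-\omega^\star\|_\star,\qquad\nu_i\triangleq\phi_i+x_i+\eta_{n_i}.
\]
When $k$ and $s$ are fixed, we drop them from the notation and write $D_\alpha$ for $D_k(s,\alpha)$.

\emph{Step 1: one window.} Suppose that $n_i<\sigma$ and that $\nu_i$ is below a small constant. The field $\mathcal V$ vanishes at $z^\star$, so the solution of \eqref{eq:ode} from $Z_{n_i}$ moves by $O(\nu_i)$ during $[0,2]$. Lemma~\ref{lem:track} gives $n_{i+1}<\sigma$ and
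\begin{equation}\label{eq:within}
\|Z_n-Z_{n_i}\|=O(\nu_i)\qquad(n_i\le n\le n_{i+1}).
\end{equation}
Since $\log\pi$ is Lipschitz in $\theta$, each action probability changes only by a factor $1+O(\nu_i)$, both along the run and along the solution. The solution therefore satisfies $\dot\omega=-A_{\pi^\star}(\omega-\omega^\star)+O(\phi_i)$. Lemma~\ref{lem:track} then yields
\begin{equation}\label{eq:crit}
x_{i+1}\le e^{-c}x_i+C(\phi_i+\eta_{n_i}).
\end{equation}
Next fix $k$, $s$, and $\alpha\ne\alpha^\star$, and divide \eqref{eq:actor2} by $\pi_{n_i}(\alpha)$. The coefficient of $\beta_ng_n(\alpha')$ becomes
\[
\frac{\pi_n(\alpha)}{\pi_{n_i}(\alpha)}\big(\ind{\alpha'=\alpha}-\pi_n(\alpha')\big)=\ind{\alpha'=\alpha}-\ind{\alpha'=\alpha^\star}+O(\nu_i).
\]
On $\{\|\theta_n-\theta_{n_i}\|\le1\}$, this coefficient is bounded and Lipschitz in $\theta_n$, with constants that do not depend on $\theta_{n_i}$. By Lemma~\ref{lem:avg}(ii), we may replace $g_n$ by $\bar g(z_n)=\bar g(z^\star)+O(\nu_i)$ in the sum over the window, at a cost of $O(\eta_{n_i})$. Since $D_\alpha>0$ and $\pi_{n_i}(\alpha^\star)=1+O(\nu_i)$, we obtain
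\begin{equation}\label{eq:win}
\theta_{n_{i+1}}(\alpha)-\theta_{n_i}(\alpha)=-h_iD_\alpha\,w_{\alpha,i}\,\big(1+O(\nu_i)\big),\qquad w_{\alpha,i}\triangleq e^{\theta_{n_i}(\alpha)-\theta_{n_i}(\alpha^\star)}.
\end{equation}
Thus $\theta(\alpha)$ decreases over the window for each $\alpha\ne\alpha^\star$. The sum of the logits is conserved, so $\theta(\alpha^\star)$ increases and $\phi_{i+1}\le\phi_i$.

\emph{Step 2: convergence.} As long as Step 1 applies, we have $\phi_i\le C\iota$ and, by \eqref{eq:crit}, $x_i\le C\iota$, with constants independent of $i$. For small $\iota_0$, induction shows that Step 1 applies to every window. Hence $\sigma=\infty$ and $\nu_i\le C\iota$ for all $i$.

By \eqref{eq:win}, $w_{\alpha,i+1}\le w_{\alpha,i}\exp(-D_\alpha w_{\alpha,i}/2)$, so $1/w_{\alpha,i+1}\ge1/w_{\alpha,i}+D_\alpha/2$. Therefore $\phi_i\le C/(i+1)$. Now \eqref{eq:crit} gives $x_i\le C(\frac1{i+1}+\eta_N)$. As $\eta_n\to0$, it also gives $\nu_i\to0$. Together with \eqref{eq:within}, \eqref{eq:cons}, and Lemma~\ref{lem:avg}(i), this proves (i) except for \eqref{eq:rate}.

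\emph{Step 3: polynomial sensitivity.} The derivative of $\pi$ with respect to $\theta$ is $O(\phi)$, and so is the derivative of the actor field with respect to $\omega$. On $\{\|\omega\|\le B\}$, the Jacobian of $\mathcal V$ is therefore the block diagonal matrix $\operatorname{diag}(0,-A_{\pi^\star})$ plus $O(\phi(\theta))$. The sublevel sets of $\phi$ are convex, since they are defined by upper bounds on the convex functions $\sum_{\alpha\ne\alpha^\star}e^{\theta(\alpha)-\theta(\alpha^\star)}$. During $[0,2]$, the solutions from $Z_{n_i}$ and $\widehat Z_{n_i}$ both stay in the convex set $\{\phi\le C/(i+1),\ \|\omega\|\le B\}$. In the norm $(\|\theta\|^2+\|\omega\|_\star^2)^{1/2}$, their distance thus grows by a factor of at most $1+C/(i+1)$. By Lemma~\ref{lem:track}, passing from the solutions to the runs adds $O(\eta_N+\widehat\eta_N)$ per window. Iterating proves (ii).

\emph{Step 4: integration of the actor recursion.} Fix $k$ and $s$. In the rest of the proof, $\alpha$ ranges over the actions other than $\alpha^\star$. Define
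\[
X_{\alpha,i}\triangleq\frac{e^{-\theta_{n_i}(\alpha)}}{D_\alpha},\qquad\Theta_0\triangleq0,\qquad\Theta_{i+1}\triangleq\Theta_i+h_ie^{-\theta_{n_i}(\alpha^\star)}.
\]
Then $(\Theta_{i+1}-\Theta_i)/X_{\alpha,i}=h_iD_\alpha w_{\alpha,i}=O(\nu_i)$. Exponentiating \eqref{eq:win} gives
\begin{equation}\label{eq:X}
X_{\alpha,i+1}-X_{\alpha,i}=(\Theta_{i+1}-\Theta_i)\big(1+O(\nu_i)\big).
\end{equation}
Conservation of the sum of the logits gives the exact identity
\begin{equation}\label{eq:c0}
(\Theta_{i+1}-\Theta_i)\prod_\alpha X_{\alpha,i}=c_0h_i,\qquad c_0\triangleq\frac{\exp\big(-\sum_{\alpha'\in\mathcal A_k}\theta_{k,0}(s,\alpha')\big)}{\prod_\alpha D_\alpha}.
\end{equation}
The constant $c_0$ is the same for both runs. Let $X_\alpha^\circ>0$ be any numbers with $X_{\alpha,0}=X_\alpha^\circ(1+O(\iota))$, and put
\[
\Phi(\Theta)\triangleq\int_0^\Theta\prod_\alpha(X_\alpha^\circ+y)\,dy.
\]
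Summing \eqref{eq:X} yields
\begin{equation}\label{eq:X2}
X_{\alpha,i}=(X_\alpha^\circ+\Theta_i)\big(1+O(\iota)\big).
\end{equation}
Hence $X_\alpha^\circ+y=X_{\alpha,i}(1+O(\iota))$ for $y\in[\Theta_i,\Theta_{i+1}]$. By \eqref{eq:c0}, $\Phi(\Theta_{i+1})-\Phi(\Theta_i)=c_0h_i(1+O(\iota))$, and so
\begin{equation}\label{eq:Phi}
\Phi(\Theta_i)=c_0(t_{n_i}-t_u)\big(1+O(\iota)\big).
\end{equation}
Under the hypotheses of (iii), we may take $X_\alpha^\circ=\widehat X_{\alpha,0}$ for both runs. The function $\Phi$ is convex with $\Phi(0)=0$, so $\Theta/\Theta'\le\Phi(\Theta)/\Phi(\Theta')$ whenever $\Theta\ge\Theta'>0$. Thus \eqref{eq:Phi} gives $\Theta_i=\widehat\Theta_i(1+O(\iota))$, and \eqref{eq:X2} gives $\Delta\theta_{n_i}(\alpha)=O(\iota)$, uniformly in $i$. Conservation extends this bound to $\alpha^\star$, and \eqref{eq:within} extends it to all $n\ge u$.

\emph{Step 5: asymptotics.} For any locked run, \eqref{eq:Phi} shows that $\Theta_i\to\infty$. Since $\nu_i\to0$, \eqref{eq:X} gives $X_{\alpha,i}/\Theta_i\to1$, and also $\Theta_{i+1}/\Theta_i\to1$. With $A\triangleq|\mathcal A_k|$, identity \eqref{eq:c0} now implies $\Theta_{i+1}^A-\Theta_i^A=Ac_0h_i(1+o(1))$. Therefore $X_{\alpha,i}\sim(Ac_0t_{n_i})^{1/A}$, and by \eqref{eq:within},
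\[
\theta_n(\alpha)=-\frac1A\log(Ac_0t_n)-\log D_\alpha+o(1).
\]
The explicit terms are the same for both runs. With conservation, this gives $\Delta\theta_n\to0$ and completes (iii). Finally,
\[
\pi_{n_i}(\alpha)\sim w_{\alpha,i}=\frac{c_0}{D_\alpha X_{\alpha,i}\prod_{\alpha'\ne\alpha^\star}X_{\alpha',i}}\sim\frac1{AD_\alpha t_{n_i}},
\]
and \eqref{eq:within} extends this to all $n$. This completes (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
(c) On the event of Lemma~\ref{lem:est}(iii), the two recursions are identical.

(a) We may assume that $R_0\le1$, since \eqref{eq:main} is otherwise trivial. Choose $B_0$ so that it also bounds the initial critics and the critic along the convergent solution of \eqref{eq:ode}. Let $z^\star$ be the limit of that solution. Choose $\tau\ge1$ such that its pair $(\pi,\omega)$ is within $\iota_0/2$ of $z^\star$ for all $t\ge\tau-1$. Let $u$ be the first index with $t_u\ge\tau-1$, so that $t_u\le\tau$. From now on, constants may also depend on $\tau$. Put $\eta\triangleq\eta_0+\widehat\eta_0$.

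If $\eta$ is below a small constant, Lemma~\ref{lem:track} shows that both runs are $\iota_0$-locked at $u$ and that $\|\Delta Z_n\|\le C\eta$ for $n\le u$. Let $C_1\ge1$ bound the constants in Lemma~\ref{lem:lock}, and set $\iota\triangleq\min\{\iota_0,\varepsilon/C_1\}$ and $i\triangleq\lceil2C_1/\iota\rceil$. By parts (i) and (ii) of that lemma, both runs satisfy $\|z_{n_i}-z^\star\|\le\iota/2+C\eta$, and
\[
\max_{n\le n_i}\|\Delta Z_n\|\le C\iota^{-C}\eta.
\]
Hence there is $C_2$ such that, on $\{\eta\le\varepsilon^{C_2}/C_2\}$, both runs are $\iota$-locked at $n_i$ and $\|\Delta\theta_n\|\le\iota$ for $n\le n_i$. Parts (i) and (iii), applied from time $n_i$, show that $\mathcal C\cap\mathcal T_\varepsilon$ occurs on this event. Since $\E\eta\le CR_0^\kappa$, Markov's inequality gives \eqref{eq:main}.

(b) There are finitely many stable equilibria, so $\iota_0$ and $C_1$ may be chosen common to all of them. Define $\iota$ as above. Let $\mathcal C_N$ be the event that $\widehat z_N$ is within $\iota$ of a stable equilibrium and $\max_k\|\widehat\omega_{k,N}\|\le B_0$. The benchmark does not depend on $N$, and on $\mathcal C$ the event $\mathcal C_N$ occurs for all large $N$. Hence $\Prob(\mathcal C\setminus\mathcal C_N)\to0$. Also, $\Prob(\eta_N+\widehat\eta_N>\iota)\le CR_N^\kappa/\iota\to0$. Choose $N_0$ so that, for $N\ge N_0$, we have $R_N\le1$ and these two probabilities sum to at most $\delta_0$.

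By Lemma~\ref{lem:est}(iii), the parameters of the two runs agree up to time $N$ with probability at least $1-\delta_0$. Thus, on $\mathcal C$ and outside an event of probability at most $2\delta_0$, the runs agree up to time $N$ and are both $\iota$-locked at $N$. Lemma~\ref{lem:lock}(iii) gives $\mathcal T_\varepsilon$.
\end{proof}

\section{Proofs of the Remaining Results}
\subsection{Proof of Theorem \ref{thm:finite}}
\begin{proof}
We may again assume that $R_0\le1$. Choose $B_0$ so that it also bounds the initial critics and the critic along the solution of \eqref{eq:ode} on $[0,\tau]$. If $C_\tau(\eta_0+\widehat\eta_0)\le\varepsilon$, then Lemma~\ref{lem:track} applies to both runs with $u=0$ and the same solution. It gives $\|\Delta\theta_n\|\le\varepsilon$ whenever $t_n\le\tau$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
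Take $x\ne0$ with $\sum_sx(s)\mathcal L_s^m=0$. Integration gives $\sum_sx(s)=0$, so the sets $\mathcal S_\pm\triangleq\{s:\pm x(s)>0\}$ are nonempty. Let $\varpi$ be a positive distribution that is proportional to $|x|$ on $\mathcal S_+\cup\mathcal S_-$. Then
\begin{equation}\label{eq:mix}
\sum_{s\in\mathcal S_+}\varpi(s)\mathcal L_s^m=\sum_{s\in\mathcal S_-}\varpi(s)\mathcal L_s^m.
\end{equation}
In both environments, the states are independent with law $\varpi$, the action sets are $\{1,2\}$, and $r_k(s,a)=\ind{a_k=\alpha^\star(s)}$. In the first, $\alpha^\star$ equals $2$ on $\mathcal S_-$ and $1$ elsewhere. In the second, it equals $2$ on $\mathcal S_+$ and $1$ elsewhere. By \eqref{eq:mix}, the joint law of $\alpha^\star(s_n)$ and the observations at time $n$ is the same in both. Hence the whole sequence of actions, rewards, and observations has the same law in both, and so does the output of any algorithm.

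We next verify the convergence hypothesis. For every $z$, the value $Q_k(s,\alpha^\star(s);z)$ exceeds that of the other action by exactly one. Under \eqref{eq:ode}, the difference of the two logits therefore increases at a rate equal to a positive constant times $\pi_k(1|s)\pi_k(2|s)$, so it tends to infinity. Thus the policy converges to $\pi^\star$, in which all agents play $\alpha^\star(s)$. Since $P_\pi=P_b$, the matrix $A_\pi$ does not depend on $\pi$, and its eigenvalues have positive real parts by \eqref{eq:gersh}. It follows that $\omega(t)\to V^{\pi^\star}$, and that $(\pi^\star,V^{\pi^\star})$ is the only stable equilibrium.

The benchmark does not depend on the number of observations. Theorem~\ref{thm:main}(a), applied with $m^\star$ observations, therefore gives $\Prob(\mathcal C)\ge1-\delta_0$ in both environments when $R_0$ is small.

Fix $s\in\mathcal S_+$. The events $\{\pi_{1,n}(1|s)\to1\}$ and $\{\pi_{1,n}(2|s)\to1\}$ are disjoint, and their probabilities do not depend on the environment. In one of the environments, then, $\pi_{1,n}(\alpha^\star(s)|s)\to1$ has probability at most $1/2$. On $\mathcal C$, boundedness of $\Delta\theta_n$ implies this convergence. In that environment, $\Prob(\sup_n\|\Delta\theta_n\|<\infty)\le1/2+\delta_0$.
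\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}
\begin{proof}
Lemmas \ref{lem:terms}--\ref{lem:lock} apply to the benchmark with any large $N$. The proof of Theorem~\ref{thm:main}(b) shows that, on $\mathcal C$, the benchmark is locked at time $N$ outside an event whose probability tends to zero as $N\to\infty$. By Lemma~\ref{lem:lock}(i), it therefore satisfies \eqref{eq:rate} almost surely on $\mathcal C$. On $\mathcal T_\varepsilon$ we have $\Delta\theta_n\to0$, so $\pi_{k,n}(\alpha|s)/\widehat\pi_{k,n}(\alpha|s)\to1$.
\end{proof}

\end{document}
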